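# Statistical Finite Elements for Nonlinear Poisson Equations: Hard Observation Operators via Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the statistical finite element method (statFEM), the forcing of a linear Poisson equation can be estimated in polynomial time. We show that this guarantee fails under arbitrarily weak nonlinearity, assuming that learning with errors is hard for polynomial-size circuits. We fix a one-dimensional Poisson equation whose diffusivity is any non-constant analytic function of the solution, bounded away from zero. We also fix a white noise or Matérn model error and a squared exponential forcing prior. For any subinterval $I$, however short, we construct random linear observation operators with polynomially bounded entries that have two properties on data drawn from the model: (i) the marginal *maximum a posteriori* estimator nearly matches the Bayes estimator that sees the whole solution, and (ii) no polynomial-time algorithm does appreciably better than an estimator that sees the solution only on $I$. State estimation and posterior sampling are also hard. The observation operators are specially constructed, and the results are asymptotic under mesh refinement.

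## 1 Introduction

The statistical finite element method turns a partial differential equation (PDE) into a statistical model by adding a Gaussian error to its forcing. If the PDE is linear, inference about the solution and the forcing is a Gaussian problem. If it is nonlinear, practical algorithms rely on approximations, and one would like complexity guarantees for them, at least when the nonlinearity is mild. This paper establishes a limit on such guarantees.

We study the nonlinear Poisson equation

$$-(q(u)u')'=f+\epsilon\ \text{ on }(0,1),\qquad \epsilon\sim\mathcal{GP}(0,k),\quad f\sim\mathcal{GP}(0,k_f),\tag{1}$$

with fixed Dirichlet boundary values. Discretisation gives a state $\mathbf u\in\mathbb R^{n_u}$ and a load vector $\mathbf b$ representing $f$. The data are

$$\mathbf y=\mathbf H\mathbf u+\mathbf r,\qquad \mathbf r\sim\mathcal N(\mathbf 0,\mathbf R),\tag{2}$$

and the marginal *maximum a posteriori* (MMAP) estimator of the forcing is

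$$\mathbf b^\star\in\arg\max_{\mathbf b}\ p(\mathbf b)\int p(\mathbf y|\mathbf u)\,p(\mathbf u|\mathbf b)\,\mathrm d\mathbf u.\tag{3}$$

Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz [1] approach (3) with the interacting particle Langevin algorithm (IPLA). For constant $q$ and arbitrary $\mathbf H,\mathbf R$, they prove that accuracy $\varepsilon$ is reached in $\widetilde{\mathcal O}(n_u\kappa^2\varepsilon^{-2})$ steps, where $\kappa$ is a condition number. They then treat $q(u)=1+u^2$ numerically. We ask whether any algorithm can have a comparable guarantee when $q$ is not constant.

### 1.1 Statistical Finite Elements and Particle Methods

StatFEM originates in [2]. It was developed for nonlinear evolution equations in [3] and combined with Langevin sampling in [4]. Particle algorithms for marginal likelihood optimisation were proposed in [5, 6] and brought to statFEM in [1], where the nonlinear prior is replaced by a first-order Taylor, unscented or Monte Carlo approximation. Recent work accelerates such algorithms by transporting the particles along with the parameter [7].

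### 1.2 Computational Complexity of Inverse Problems

Polynomial-time posterior computation has been proved for several nonlinear PDE regression models with independent point measurements [8, 9]. In the other direction, Bandeira, Maillard, Nickl and Wang [10] construct forward maps for which local Markov chains with Gaussian priors need exponential time from a bad initialisation. Their bounds do not cover non-local algorithms.

The closest lower bound against general algorithms is due to Gupta, Jalal, Parulekar, Price and Xun [11]. They prove that posterior sampling from linear measurements is hard on average for a prior that encodes a one-way function. Worst-case hardness has also been obtained by encoding Ising models, using a prior concentrated near a hypercube [12] or a chosen quadratic forward map [13].

In these works the prior or the nonlinear map is selected to suit the reduction. Here both are given in advance. The equation is one-dimensional and explicitly solvable, the prior is easy to sample, and only the *linear* map $\mathbf H$ is at our disposal. We know of no published lower bound in this setting.

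Our cryptographic tools are established ones. We use learning with errors (LWE) [14] through the lossy matrix argument of [15, 16]. We lift modular matrices to Gaussian ones, much as in [17], and use a continuous variant of the leftover hash lemma [18]. Estimating a local variance from small-scale differences is also classical [19].

### 1.3 Our contribution

Our results assume that $q$ is analytic, non-constant and bounded away from zero, that the model error has finite Sobolev smoothness, and that the forcing prior is non-degenerate and smoother than the model error (Assumptions 1–3). The lower bounds also assume the hardness of LWE (Assumption 4).

- We show that linear sensors can measure a nonlinear function of the solution, namely a sum of values of $q(u)^{-2}$, while revealing almost nothing else about those values (Lemma 1). From this we extract many unpredictable bits from an arbitrarily short piece of the solution (Lemma 2). These two steps are the new mechanism.
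- We construct observations under which the posterior concentrates at prescribed points of the domain, yet no efficient test can detect that the solution has been set to zero outside a short interval (Theorem 1).
- We deduce that no efficient algorithm approximates the MMAP forcing to within a fixed $L^2$ error (Theorem 2). Under our assumptions, the linear equation is therefore the only one, among analytic diffusivities bounded away from zero, that admits a polynomial-time guarantee for all observation operators.

Section 2 fixes the model and the assumptions, section 3 builds the observation operator, section 4 states the lower bounds, and section 5 discusses their scope. The proofs are in the appendices.

## 2 Technical Background

### 2.1 Statistical Finite Elements for the Nonlinear Poisson PDE

Write $\mathcal H_k$ and $\|\cdot\|_k$ for the reproducing kernel Hilbert space of $k$ and its norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, and $|\cdot|$ is the Euclidean norm.

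**Assumption 1.** The function $q:\mathbb R\to\mathbb R$ is real analytic and non-constant, and $\inf q>0$.

**Assumption 2.** For some $\tau\ge0$, the space $\mathcal H_k$ embeds continuously in $H^\tau(0,1)$. Every $v\in H^\tau(\mathbb R)$ with compact support in $(0,1)$ belongs to $\mathcal H_k$, with $\|v\|_k\le C\|v\|_{H^\tau(\mathbb R)}$.

**Assumption 3.** The forcing $f$ is a centred Gaussian element of $\mathcal H_k$, independent of $\epsilon$, so that $\vartheta:=\mathbb E\|f\|_k^2<\infty$. The space $\mathcal H_{k_f}$ is dense in $\mathcal H_k$.

Assumption 1 covers $q=1+u^2$, and equally $q=1+10^{-6}\tanh u$. Assumption 2 covers white noise ($\tau=0$) and every Matérn kernel. For these model errors, any squared exponential $k_f$ satisfies Assumption 3, since its paths are smooth and $\mathcal H_{k_f}$ contains the restrictions of band-limited $L^2$ functions. Assumption 2 excludes a squared exponential *model error* of fixed length-scale, which is the choice in the experiments of [1]; see Remark 2.

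We use the hat functions $\phi_1,\dots,\phi_{n_u}$ of a uniform mesh whose width $h$ is a power of two, so $n_u=h^{-1}-1$. As in [1, section 6], the statFEM model is

$$\mathbf F(\mathbf u)=\mathbf b+\mathbf e,\qquad \mathbf b\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\quad\mathbf e\sim\mathcal N(\mathbf 0,\mathbf G),$$

where $[\mathbf F(\mathbf u)]_i=\langle q(u_h)u_h',\phi_i'\rangle$, $b_i=\langle f,\phi_i\rangle$ and $e_i=\langle\epsilon,\phi_i\rangle$. Since $\mathbf b^\top\mathbf G^{-1}\mathbf b\le\|f\|_k^2$, we have

$$\operatorname{tr}(\mathbf G^{-1}\boldsymbol\Sigma)\le\vartheta,\qquad\boldsymbol\Sigma\preceq\vartheta\mathbf G.\tag{4}$$

Let $Q(t)=\int_0^tq$ be the Kirchhoff transform and let $\psi=Q^{-1}$. Then $w=Q(u)$ solves $-w''=f+\epsilon$, so it is a Gaussian process with affine mean. Integration over each element gives

$$[\mathbf F(\mathbf u)]_i=\frac{2Q(u_i)-Q(u_{i-1})-Q(u_{i+1})}{h},\qquad b_i+e_i=\frac{2w(ih)-w(ih-h)-w(ih+h)}{h}.$$

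The discrete solution is thus unique and exact at the nodes:

$$u_i=u(ih)=\psi(w(ih)).\tag{5}$$

### 2.2 Designs and Efficient Algorithms

A *polynomial design* gives, for each sufficiently small $h$, a random matrix $\mathbf H$ independent of $(f,\epsilon,\mathbf r)$. It has at most $2n_u$ rows, and its entries are integer multiples of $h^3$ bounded by a fixed power of $n_u$. We take $\mathbf R=\mathbf I$. Probabilities are over the design and the model (1)–(2), so the data are well specified.

An algorithm is *efficient* if it is a family of possibly randomised Boolean circuits of size polynomial in $n_u$. It reads $\mathbf H$ and polynomially many binary digits of $\mathbf y$. This includes every polynomial-time algorithm, even one given polynomially many precomputed bits about $q$, $k$ and $k_f$.

### 2.3 Learning with Errors

**Assumption 4.** Let $P=P(\lambda)$ be any sequence of primes with $\lambda^2\le P\le\lambda^{O(1)}$. Let $\mathbf Y\in\mathbb Z_P^{\lambda\times\lambda^2}$ and $\mathbf x\in\mathbb Z_P^\lambda$ be uniform, and let $\mathbf e_0$ have independent $\mathcal N(0,\lambda^2)$ entries rounded to integers. Then polynomial-size circuits distinguish $(\mathbf Y,\ \mathbf x^\top\mathbf Y+\mathbf e_0^\top\bmod P)$ from a uniform pair with advantage at most $\lambda^{-\omega(1)}$.

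This is the standard LWE assumption with polynomial modulus. Regev [14] bases it on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

Replacing one row at a time gives the form that we use. For $m\le\lambda^2$, the matrix

$$\mathbf B=\mathbf X\mathbf Y+\mathbf E\bmod P\tag{6}$$

is indistinguishable from a uniform one. Here $\mathbf X\in\mathbb Z_P^{m\times\lambda}$ is uniform and the rows of $\mathbf E$ are independent copies of $\mathbf e_0$.

## 3 A Hard Observation Operator for the Nonlinear Poisson PDE

Fix a non-empty open interval $I$ with closure in $(0,1)$, a tolerance $\eta\in(0,1)$, and a set $\mathcal X_0\subset(0,1)$ of $J\ge1$ dyadic points. The quantity to be hidden is $\mathbf z=(u(x))_{x\in\mathcal X_0}$.

We place $n$ small clusters of nodes in $I$ and measure the solution on each of them up to a two-fold ambiguity. A few random linear measurements resolve all the ambiguities, but using them is computationally hard. Finally, $\mathbf z$ is observed only through measurements that are uninformative until the ambiguities are resolved.

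Set $\nu=\tau+3/2$. Fix a non-integer $\alpha\in(\nu-\frac12,\nu)$ and an integer $d\ge\nu+1$. Let $\mathbf c\in\mathbb R^{d+1}$ be the unit vector proportional to $((-1)^j\binom dj)_{j=0}^d$. On equally spaced points it annihilates polynomials of degree less than $d$.

Fix a dyadic point $x_*\in I\setminus\mathcal X_0$, and let $\rho$ be the largest power of two not exceeding $n^{-2}$. The clusters consist of the points

$$x_{ij}=x_*+\big((d+1)(i-1)+j\big)\rho,\qquad1\le i\le n,\quad0\le j\le d.$$

They lie within $O(1/n)$ of $x_*$. Let $\mathcal X$ be their union with $\mathcal X_0$. With $\chi=q^{-2}$, define

$$U_i=(u(x_{ij}))_{j=0}^d,\qquad t_i=\mathbf c\cdot U_i,\qquad V_i=U_i-t_i\mathbf c,\qquad S_i=\sum_{j=0}^d\chi(U_{ij}).$$

### 3.1 Nonlinear Measurements from Linear Sensors

Near a point $x$, the fine-scale fluctuations of $u$ are those of $w$ divided by $q(u(x))$. A sensor that adds independent fluctuations from all points of cluster $i$ therefore has variance close to $S_i$.

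**Lemma 1.** *Let Assumptions 1–3 hold. Let $M=M(n)$ be a positive integer, set $L=(d+1)n(M+1)+J+d$, and suppose that $h\le L^{-2\alpha-7}$. For large $n$ there are deterministic linear functionals $D_{il}$ of the nodal values in $I$, with coefficients $O(h^{-\nu})$, and random variables $\xi_{il}$, for $i\le n$ and $l\le M$, such that:*

1. *given $u|_{\mathcal X}$, the $\xi_{il}$ are independent with laws $\mathcal N(0,S_i)$;*
2. *$\sum_{i,l}(D_{il}(\mathbf u)-\xi_{il})^2\to0$ in probability as $n\to\infty$.*

*Proof.* See Appendix B. ∎

### 3.2 Hidden Bits

Define $\sigma(V,t)=\sum_j\chi(V_j+tc_j)$, so that $S_i=\sigma(V_i,t_i)$. Given $\beta\in(0,\frac12]$, call $V$ *regular* if $|V|_\infty\le1/\beta$ and $|\partial_t^2\sigma(V,t)|\ge\beta$ for all $|t|\le\beta$. For regular $V_i$, the equation $\sigma(V_i,t)=S_i$ has at most two solutions in $[-\beta,\beta]$.

Put $g_0=n^{-2\nu-1}$. Call cluster $i$ *ambiguous* if $V_i$ is regular, $|t_i|<\beta$, and this equation has a second solution in $(-\beta,\beta)$ at distance greater than $g_0$ from $t_i$.

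- For an ambiguous cluster, let $t_i^-$ be the smaller solution and $g_i$ the distance between the two. Set $s_i=0$ if $t_i=t_i^-$, and $s_i=1$ otherwise.
- For any other cluster, set $t_i^-=t_i$, $g_i=g_0$ and $s_i=0$.

In both cases, with $\circ$ the entrywise product,

$$\mathbf t=\mathbf t^-+\mathbf g\circ\mathbf s,\qquad g_0\le g_i\le1,\qquad S_i=\sigma(V_i,t_i^-).\tag{7}$$

Write $\Pi_i=(V_i,t_i^-,g_i)$ and $\Pi=(\Pi_i)_{i\le n}$. Then $U_i$ and $(\Pi_i,s_i)$ determine each other, while $V_i$ and $S_i$ depend on $\Pi_i$ alone.

**Lemma 2.** *Under Assumptions 1–3, there are $\beta,\delta\in(0,\frac12]$ such that, for all large $n$, each of the following events has probability at least $1-\eta/2$:*

1. *every $V_i$ is regular and every $|t_i|<\beta$;*
2. *$\mu(\mathbf s)\le2^{-\delta n}$, where $\mu$ is the conditional mass function of $\mathbf s$ given $(\Pi,\mathbf z)$.*

*Proof.* See Appendix C. ∎

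### 3.3 Assembling the Observation Operator

With $\delta$ from Lemma 2, set

$$m=\Big\lfloor\frac{\delta n}{(8\nu+36)\log_2n}\Big\rfloor,\qquad\Lambda=n^44^{n/m},\qquad T=\frac{nP}{g_0},\qquad M=\lceil n^{16}T^4\rceil,\tag{8}$$

where $P$ is the least prime exceeding $\Lambda(n/g_0)^J$. Since $n/m=O(\log n)$, all these numbers are bounded by fixed powers of $n$.

Given $h$, take $\lambda=\lfloor h^{-1/a}\rfloor$ and $n=\lambda^2$. The constant $a$ is chosen so large that the condition of Lemma 1 holds for small $h$. Thus $n$ and $n_u$ are polynomially related.

Let $\mathbf K\in\mathbb R^{m\times n}$ and $\mathbf K'\in\mathbb R^{J\times n}$ have independent $\mathcal N(0,T^2)$ entries. The observations form five blocks, each with independent standard Gaussian noise:

$$\begin{aligned}
\mathbf y^{(1)}_i&=MV_i+\mathbf r^{(1)}_i,& y^{(2)}_{il}&=D_{il}(\mathbf u)+r^{(2)}_{il},&\mathbf y^{(3)}&=\mathbf K\mathbf t+\mathbf r^{(3)},\\
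\mathbf y^{(4)}&=\mathbf K'\mathbf t+\Lambda\mathbf z+\mathbf r^{(4)},&\mathbf y^{(5)}&=h\mathbf u+\mathbf r^{(5)}.
\end{aligned}\tag{9}$$

Every block is linear in $\mathbf u$. The last one serves only to make the operator injective.

To obtain $\mathbf H$, replace by zero any entry of $\mathbf K$ or $\mathbf K'$ of absolute value above $nT$, and round the coefficients in (9) to multiples of $h^3$. The first four blocks have at most $L\le n_u$ rows, so this is a polynomial design.

## 4 Complexity analysis

### 4.1 Hardness of state estimation

Let $\mathbf u^I$ be $\mathbf u$ with its entries outside $I$ set to zero, and let $\mathbf y^I=\mathbf H\mathbf u^I+\mathbf r$. We allow a test to know $\mathbf z$. That is, it may be any measurable family of circuits $\mathcal T_{\mathbf z}$ with a polynomial size bound independent of $\mathbf z$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $I$, $\mathcal X_0$ and $\eta$ as in section 3, the polynomial design constructed there has the following properties.*

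*(a) If $\mathbf z'$ is a draw from the posterior of $\mathbf z$ given $(\mathbf H,\mathbf y)$, then for every $\varepsilon>0$,*

$$\limsup_{h\to0}\Pr(|\mathbf z'-\mathbf z|>\varepsilon)\le\eta.$$

*(b) Under Assumption 4, every efficient test satisfies*

$$\limsup_{h\to0}\big|\Pr(\mathcal T_{\mathbf z}(\mathbf H,\mathbf y)=1)-\Pr(\mathcal T_{\mathbf z}(\mathbf H,\mathbf y^I)=1)\big|\le\eta.$$

*Proof.* See Appendix D. ∎

**Remark 1.** Theorem 1 rules out efficient posterior sampling, even for one nodal value. Take $\mathcal X_0=\{x_0\}$ with $x_0\notin\bar I$. The bump function argument of Appendix A shows that $w(x_0)$ has positive conditional variance given $w|_I$. So, for a small fixed $\varepsilon$, no function of $(\mathbf H,\mathbf y^I)$ lies within $2\varepsilon$ of $u(x_0)$ with probability above $\eta$.

By (b), an efficient algorithm given the true data lands within $\varepsilon$ of $u(x_0)$ with probability at most $2\eta+o(1)$. By (a), its output law is then at expected 1-Wasserstein distance at least $(1-3\eta)\varepsilon/2-o(1)$ from the posterior marginal. The proof of Theorem 1 also applies when the forcing is known to be zero. ⋄

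**Remark 2.** Theorem 1 extends to the squared exponential model error

$$k(x,x')=(2\pi\ell^2)^{-1/2}e^{-(x-x')^2/(2\ell^2)},\qquad\ell=h^\gamma,$$

for any fixed $\gamma\in(0,2]$. Let $h_1$ be the least power of two with $h_1\ge\ell^{1/2}$, and use the white noise design of the mesh $h_1$. For a finite element function $v$ on that mesh, Plancherel's theorem and the inverse inequality give

$$0\le\|v\|^2-\operatorname{Var}\langle\epsilon,v\rangle\le\tfrac12\ell^2\|v'\|^2\le6h_1^2\|v\|^2.$$

The two laws of the loads on that mesh thus have Kullback–Leibler divergence $O(h_1^3)$. By (5), the nodal values there are $o(1)$ apart in total variation. Both part (b) and the decoder that proves part (a) carry over. ⋄

### 4.2 Hardness of MMAP forcing estimation

Let $f^\star$ be the function in the span of the $\phi_i$ whose load vector is $\mathbf b^\star$, for any measurable choice of maximiser in (3). Define

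$$\bar f=\mathbb E[f\mid u],\qquad\bar f_I=\mathbb E[f\mid u|_I],\qquad\Delta_I=\|\bar f-\bar f_I\|.$$

The first two are the Bayes estimators for noiseless observation of the solution on the whole domain and on $I$. None of the three depends on the mesh or the design.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $I$ be a non-empty open interval with closure in $(0,1)$. Then $\Delta_I>0$ almost surely. For every $\eta\in(0,1)$ there is a polynomial design with the following properties.*

*(a) The MMAP estimator satisfies*

$$\limsup_{h\to0}\Pr(\|f^\star-\bar f\|>\eta)\le\eta.$$

*(b) Under Assumption 4, for every efficient algorithm returning a finite element function $\tilde f$, and every $\varepsilon>0$,*

$$\limsup_{h\to0}\Pr(\|\tilde f-f^\star\|\le\varepsilon)\le\Pr(\Delta_I\le\varepsilon+\eta)+\eta.\tag{10}$$

*Proof.* See Appendix E. ∎

**Remark 3.** The right side of (10) tends to zero as $\varepsilon,\eta\to0$. For the mean-square error considered in [1, Theorem 1], Fatou's lemma gives

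$$\liminf_{h\to0}\mathbb E\|\tilde f-f^\star\|^2\ge\int_0^\infty2\varepsilon\,\big(\Pr(\Delta_I>\varepsilon+\eta)-\eta\big)_+\,\mathrm d\varepsilon.$$

The right side increases to $\mathbb E\Delta_I^2>0$ as $\eta\to0$. The mass matrix has spectrum in $[h/3,h]$, so the corresponding Euclidean error in $\mathbf b$ is at least of order $n_u^{-1/2}$.

Hence no algorithm has complexity polynomial in $n_u$, $\varepsilon^{-1}$ and the norm of $\mathbf H$. This covers polynomial-time implementations of IPLA with any preconditioner, warm-start or Gaussian approximation, and with the exact nonlinear prior. ⋄

**Remark 4.** The same designs are easy when $q$ is constant. The MMAP estimator then has a closed form [1, Appendix C], and preconditioned IPLA is uniformly well conditioned.

To see the latter, let $\mathbf A$ be the stiffness matrix and let $\mathbf P_{\mathbf u},\mathbf P_{\mathbf b}$ be the block preconditioners of [1]. The preconditioned Hessian has identity diagonal blocks and off-diagonal block $\mathbf Z=-\mathbf P_{\mathbf u}^{1/2}\mathbf A^\top\mathbf G^{-1}\mathbf P_{\mathbf b}^{1/2}$. From $\mathbf A\mathbf P_{\mathbf u}\mathbf A^\top\preceq\mathbf G$ and (4) we get $\mathbf Z^\top\mathbf Z\preceq\frac{\vartheta}{1+\vartheta}\mathbf I$. The condition number is therefore at most $4(1+\vartheta)$, whatever $\mathbf H$ and $h$ are. ⋄

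**Remark 5.** Theorem 2 also holds for point sensors with correlated noise. Put $\mathbf R=(\mathbf H^\top\mathbf H)^{-1}$. The fifth block of (9) ensures that $\mathbf R$ exists, and both $\mathbf R$ and $\mathbf R^{-1}$ have polynomially bounded norm. The vector $\mathbf R\mathbf H^\top\mathbf y$ equals $\mathbf u$ plus $\mathcal N(\mathbf 0,\mathbf R)$ noise. It gives the same posterior as $\mathbf y$, and both it and $\mathbf R$ can be computed efficiently from $(\mathbf H,\mathbf y)$. Thus the problem is hard even with a sensor at every node. ⋄

## 5 Conclusions

Assuming the hardness of LWE, the polynomial complexity of statFEM forcing estimation for general observation operators does not survive any non-constant analytic diffusivity bounded away from zero, when the model error has finite smoothness. The cause is that the amplitude of the fine-scale fluctuations depends on the solution, so linear sensors can make nonlinear measurements. In this setting, a convergence theory for nonlinear statFEM must restrict the observation model. Assuming a small fixed nonlinearity is not enough.

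Our designs are artificial and the exponents in (8) are large, so the results do not predict failure for ordinary sensor layouts. They do not cover point sensors with independent noise, or a squared exponential model error of fixed length-scale.

## References

[1] A. Glyn-Davies, C. Duffin, I. Kazlauskaite, M. Girolami and Ö. D. Akyildiz. Statistical finite elements via interacting particle Langevin dynamics. arXiv:2409.07101, 2024.

[2] M. Girolami, E. Febrianto, G. Yin and F. Cirak. The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions. *Comput. Methods Appl. Mech. Engrg.* 375, 2021.

[3] C. Duffin, E. Cripps, T. Stemler and M. Girolami. Statistical finite elements for misspecified models. *Proc. Natl. Acad. Sci.* 118, 2021.

[4] Ö. D. Akyildiz, C. Duffin, S. Sabanis and M. Girolami. Statistical finite elements via Langevin dynamics. *SIAM/ASA J. Uncertain. Quantif.* 10, 2022.

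[5] J. Kuntz, J. N. Lim and A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*, 2023.

[6] Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston and S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM Probab. Stat.*, 2025.

[7] L. Sharrock and Ö. D. Akyildiz. Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249, 2026.

[8] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26, 2024.

[9] S. Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007, 2026.

[10] A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

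[11] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

[12] J. Bruna and J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

[13] A. Barthe. Bosonic encodings for Hermite-Galerkin discretizations of high-dimensional PDEs and Bayesian inverse problems. arXiv:2608.26268, 2026.

[14] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[15] S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. *Innovations in Computer Science*, 2010.

[16] D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.

[17] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

[18] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

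[19] J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

[20] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[21] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

## Appendix A. Regularity of the solution

The following estimates are of a standard kind. Part (ii) is a form of local nondeterminism [20].

**Lemma 3.** *Under Assumptions 1–3:*

*(i) $w\in C^\alpha[0,1]$ almost surely.*

*(ii) If points $x_j\in(0,1)$ are at distance at least $\varrho$ from each other and from $\{0,1\}$, then $\operatorname{Var}(\sum_ja_jw(x_j))\ge c\varrho^{2\nu}\max_ja_j^2$.*

*(iii) $\operatorname{Var}(\sum_jc_jw(x+j\varrho))\le C\varrho^{2\nu}$ whenever these points lie in $[0,1]$.*

*(iv) Let $\Phi$ be smooth, let $|x_j-x|\le\varrho\le1$, and let the weights $a_j$ at $x_j$ annihilate polynomials of degree less than $d$. If $\|w\|_{C^\alpha}\le C_0$, then*

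$$\Big|\sum_ja_j\Phi(w(x_j))-\Phi'(w(x))\sum_ja_jw(x_j)\Big|\le C(\Phi,C_0)\,\varrho^{\alpha+1}\sum_j|a_j|.$$

*Proof.* By Assumption 3, $\mathcal H_{k+k_f}=\mathcal H_k$ with equivalent norms. The Cameron–Martin space $\mathcal W$ of $w$ therefore consists of the functions $v$ vanishing at $0$ and $1$ with $v''\in\mathcal H_k$, and $\|v\|_{\mathcal W}\asymp\|v''\|_k$. It embeds in $H^{\nu+1/2}(0,1)$. The standard deviation of $\sum_ja_jw(x_j)$ is the supremum of $\sum_ja_jv(x_j)$ over the unit ball of $\mathcal W$.

For (i), choose $\alpha'\in(\alpha,\nu)$ with the same integer part $l$ as $\alpha$. Since $\mathcal W$ embeds in $C^{\alpha'}$, the process has $l$ mean-square derivatives. The increments of the last one have standard deviation $O(|x-x'|^{\alpha'-l})$, and Kolmogorov's criterion applies.

For (ii), test against a smooth bump of height one and width $\varrho$, centred at a point where $|a_j|$ is largest. By Assumption 2 and scaling, its $\mathcal W$-norm is $O(\varrho^{-\nu})$.

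For (iii), extend $v$ boundedly to $H^{\nu+1/2}(\mathbb R)$. Fourier inversion and Cauchy–Schwarz bound the variance by

$$C\int_{\mathbb R}\min(1,|\varrho\omega|)^{2d}|\omega|^{-2\nu-1}\,\mathrm d\omega=C'\varrho^{2\nu}.$$

For (iv), let $\pi$ be the Taylor polynomial of $w$ at $x$ of degree $\lfloor\alpha\rfloor<d$. Then $e_j:=w(x_j)-\pi(x_j)=O(\varrho^\alpha)$. As $\alpha>1$, the mean value theorem gives

$$\Phi(w(x_j))=\Phi(\pi(x_j))+\Phi'(w(x))e_j+O(\varrho^{\alpha+1}).$$

Taylor expansion of the smooth function $\Phi\circ\pi$ gives $\sum_ja_j\Phi(\pi(x_j))=O(\varrho^d\sum_j|a_j|)$. The claim follows because $d\ge\alpha+1$ and $\sum_ja_je_j=\sum_ja_jw(x_j)$. ∎

## Appendix B. Proof of Lemma 1

We go through the triples $(i,j,l)$ in any order. For each, we choose a non-zero linear combination $D_{ijl}$ of evaluations at the $L$ nodes $x_{ij}+h,\dots,x_{ij}+Lh$, such that:

- $D_{ijl}$ annihilates polynomials of degree less than $d$;
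- $D_{ijl}(w)$ is uncorrelated with $w(x)$ for each $x\in\mathcal X$;
- $D_{ijl}(w)$ is uncorrelated with all the variables chosen earlier.

There are at most $d+(d+1)n+J+(d+1)nM-1=L-1$ homogeneous linear conditions, so a solution exists. For large $n$, all these nodes lie in $I$.

By Lemma 3(ii), we can normalise $D_{ijl}(w)$ to have variance one, and the coefficients are then $O(h^{-\nu})$. Its mean is zero because $\mathbb Ew$ is affine. Thus the $D_{ijl}(w)$ are independent standard Gaussians, independent of $u|_{\mathcal X}$.

Set

$$D_{il}=\sum_{j=0}^dD_{ijl},\qquad\xi_{il}=\sum_{j=0}^d\frac{D_{ijl}(w)}{q(U_{ij})}.$$

The first claim follows. For the second, apply Lemma 3(iv) with $\Phi=\psi$, noting that $\psi'(w)=1/q(u)$. On $\{\|w\|_{C^\alpha}\le C_0\}$,

$$|D_{il}(\mathbf u)-\xi_{il}|\le CLh^{-\nu}(Lh)^{\alpha+1}\le CL^{\alpha+2}h^{1/2}.$$

There are $nM\le L$ terms, so the sum of squares is at most $CL^{2\alpha+5}h\le CL^{-2}$. By Lemma 3(i), this event has probability tending to one as $C_0\to\infty$. ∎

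## Appendix C. Proof of Lemma 2

Put $\gamma=\eta/32$. Constants in this proof may depend on $\gamma$, but not on $i$ or $n$.

**Regularity.** The function $\chi$ is positive and non-constant on $\mathbb R$, so it is not affine. Being analytic, $\chi''$ has isolated zeros. Since $w(x_*)$ has positive variance, $\chi''(u(x_*))\ne0$ almost surely.

We can therefore choose $\beta$ and $C_0$ so that the following event $\mathcal E$ has probability at least $1-2\gamma$:

$$\|w\|_{C^\alpha}\le C_0,\qquad|u(x_*)|\le\beta^{-1}-1,\qquad|\chi''|\ge\beta\ \text{ on }[u(x_*)-2\beta,\,u(x_*)+2\beta].$$

On $\mathcal E$ we have $U_{ij}=u(x_*)+O(1/n)$. We also have $t_i=O(\rho)$, because $\sum_jc_j=0$. Now

$$\partial_t^2\sigma(V,t)=\sum_jc_j^2\chi''(V_j+tc_j),\qquad\sum_jc_j^2=1,$$

so every $V_i$ is regular for large $n$. This proves the first claim.

**One bit given the others.** Condition on $\mathbf z$ and $(U_l)_{l\ne i}$. Then $Q(U_i)$, with $Q$ applied entrywise, is Gaussian with some mean $\mathbf m_i$ and covariance $\mathbf C_i$. A conditional variance is the least variance left after subtracting a linear combination of the conditioning variables. Hence Lemma 3(ii), applied to $\mathcal X$, gives $\mathbf C_i\succeq c\rho^{2\nu}\mathbf I$. The conditional density of $U_i$ is

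$$p_i(U)\propto\exp\big(-\tfrac12|\mathbf C_i^{-1/2}(Q(U)-\mathbf m_i)|^2\big)\prod_jq(U_j).$$

Now condition also on $\Pi_i$. If the cluster is ambiguous, change variables from $t$ to $\sigma(V_i,t)$ on each monotone branch. The two candidates $t\in\{t_i^-,t_i^-+g_i\}$ then have probabilities proportional to

$$\frac{p_i(V_i+t\mathbf c)}{|\partial_t\sigma(V_i,t)|}.\tag{11}$$

By Lemma 3(ii)–(iii), $\mathbf c\cdot Q(U_i)$ is a centred Gaussian with standard deviation of exact order $\rho^\nu$. Also, $\mathbf C_i^{-1/2}(Q(U_i)-\mathbf m_i)$ is a standard Gaussian vector. So for some constant $C_1$, with probability at least $1-4\gamma$, the event $\mathcal E$ holds together with

$$C_1^{-1}\rho^\nu\le|\mathbf c\cdot Q(U_i)|\le C_1\rho^\nu,\qquad|\mathbf C_i^{-1/2}(Q(U_i)-\mathbf m_i)|\le C_1.$$

Work on this event. Lemma 3(iv) with $\Phi=\chi'\circ\psi$ yields

$$\partial_t\sigma(V_i,t_i)=\sum_jc_j\chi'(U_{ij})=\frac{\chi''(U_{i0})}{q(U_{i0})}\,\mathbf c\cdot Q(U_i)+O(\rho^{\alpha+1}).$$

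Since $\alpha+1>\nu$, we obtain $|\partial_t\sigma(V_i,t_i)|\asymp\rho^\nu$.

On $[-\beta,\beta]$, the second derivative has one sign and is bounded away from zero and infinity. Thus $\sigma(V_i,\cdot)$ has a critical point at distance of exact order $\rho^\nu$ from $t_i$. On the other side of this point, at a comparable distance, lies a second solution $t_i'$ of $\sigma(V_i,t)=S_i$. Consequently

$$|t_i'-t_i|\asymp\rho^\nu,\qquad|\partial_t\sigma(V_i,t_i')|\asymp\rho^\nu.$$

As $g_0=o(\rho^\nu)$, the cluster is ambiguous for large $n$.

Replacing $t_i$ by $t_i'$ moves $\mathbf C_i^{-1/2}Q(U_i)$ by $O(1)$, and the factors $q(U_j)$ are bounded above and below. So the two weights in (11) have bounded ratio.

Let $\pi_i$ be the smaller of the two conditional probabilities for $s_i$ given $(\Pi,\mathbf z,(s_l)_{l\ne i})$. We have shown that $\Pr(\pi_i<\delta_0)\le4\gamma$ for a constant $\delta_0\in(0,\frac12]$.

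**All bits.** Define $\tilde\pi_i$ in the same way, conditioning only on $(\Pi,\mathbf z,s_1,\dots,s_{i-1})$. By the tower property,

$$\tilde\pi_i\ge\delta_0\Pr(\pi_i\ge\delta_0\mid\Pi,\mathbf z,s_1,\dots,s_{i-1}).$$

Markov's inequality gives $\Pr(\tilde\pi_i<\delta_0/2)\le8\gamma$. Applying it again, with probability at least $1-16\gamma$ we have $\tilde\pi_i\ge\delta_0/2$ for at least half of the indices. In that case

$$\mu(\mathbf s)\le\prod_i(1-\tilde\pi_i)\le(1-\delta_0/2)^{n/2}=:2^{-\delta n}.\qquad∎$$

## Appendix D. Proof of Theorem 1

### D.1 An idealised experiment

In the *ideal experiment*, the data are generated by (9) without truncation or rounding, with $\xi_{il}$ in place of $D_{il}(\mathbf u)$, and with $\mathbf y^{(5)}=\mathbf r^{(5)}$. The matrix $\mathbf H$ remains the same function of $(\mathbf K,\mathbf K')$.

Truncation occurs with probability $o(1)$. Rounding moves $\mathbf H\mathbf u$ by at most $2h^{3/2}\sup|u|$, and $|h\mathbf u|\le h^{1/2}\sup|u|$. Together with Lemma 1, this shows that the noiseless data in the two experiments differ by $o(1)$ in probability.

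The total variation distance between $\mathcal N(\mathbf a,\mathbf I)$ and $\mathcal N(\mathbf a',\mathbf I)$ is at most $|\mathbf a-\mathbf a'|$. Hence the real and ideal laws of $(\mathbf z,\mathbf K,\mathbf K',\mathbf y)$ are $o(1)$ apart in total variation.

The same holds for $\mathbf y^I$. Its ideal version differs from that of $\mathbf y$ only in the fourth block, where $\mathbf z$ becomes the vector $\mathbf z^I$ whose entries outside $I$ are zero.

### D.2 Proof of part (a)

Work in the ideal experiment. Define

$$\hat V_i=\mathbf y_i^{(1)}/M,\qquad\hat S_i=M^{-1}\sum_l(y_{il}^{(2)})^2-1,\qquad\omega=n^2/\sqrt M.$$

The $S_i$ are uniformly bounded. By Chebyshev's inequality and Gaussian tail bounds, the following all hold with probability $1-o(1)$:

- each $\hat V_i$ and $\hat S_i$ has error at most $n/\sqrt M$;
- the entries of $\mathbf r^{(3)}$ and $\mathbf r^{(4)}$ are at most $n$ in absolute value;
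- the entries of $\mathbf K$ and $\mathbf K'$ are at most $nT$ in absolute value.

Assume these, as well as the first event of Lemma 2. Let $\hat{\mathbf t}$ be the lexicographically least point of $[-\beta,\beta]^n$ satisfying

$$|\sigma(\hat V_i,\hat t_i)-\hat S_i|\le\omega\ \text{ for all }i,\qquad|\mathbf K\hat{\mathbf t}-\mathbf y^{(3)}|_\infty\le n,$$

or zero if there is none. Since $\sigma$ is Lipschitz on bounded sets, the true $\mathbf t$ is feasible for large $n$. For the same reason, every feasible point has $|\sigma(V_i,\hat t_i)-S_i|\le2\omega$.

The function $\sigma(V_i,\cdot)$ has at most two monotone branches on $[-\beta,\beta]$. On each of them,

$$|\sigma(V_i,t)-\sigma(V_i,t')|\ge\beta(t-t')^2/2.$$

Thus $\hat t_i$ lies in one of at most two intervals, determined by $U_i$, of length at most $\sqrt{8\omega/\beta}\le(n^2T)^{-1}$.

Choosing one point in each interval gives a set of at most $2^n$ vectors that is independent of $\mathbf K$. Some member $\mathbf t'$ satisfies $|\hat{\mathbf t}-\mathbf t'|_\infty\le(n^2T)^{-1}$, and therefore $|\mathbf K(\mathbf t'-\mathbf t)|_\infty\le3n$.

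For a fixed vector with $T|\mathbf t'-\mathbf t|>3n4^{n/m}$, the last inequality has probability at most

$$\Big(\frac{3n}{T|\mathbf t'-\mathbf t|}\Big)^m\le4^{-n}.$$

By a union bound, $T|\mathbf t'-\mathbf t|\le3n4^{n/m}$ outside an event of probability $2^{-n}$. The estimator $\hat{\mathbf z}=(\mathbf y^{(4)}-\mathbf K'\hat{\mathbf t})/\Lambda$ then satisfies

$$|\hat{\mathbf z}-\mathbf z|_\infty\le\frac{n+1+3n^{5/2}4^{n/m}}{\Lambda}\to0.$$

Returning to the real experiment, $\limsup\Pr(|\hat{\mathbf z}-\mathbf z|>\varepsilon/2)\le\eta/2$. The posterior given $(\mathbf K,\mathbf K',\mathbf y)$ equals the posterior given $(\mathbf H,\mathbf y)$. So $(\hat{\mathbf z},\mathbf z')$ has the same law as $(\hat{\mathbf z},\mathbf z)$, and the triangle inequality proves (a).

### D.3 A masking lemma

**Lemma 4.** *Fix $\mathbf g\in[g_0,1]^n$. Let $\mathbf s\in\{0,1\}^n$ be independent of $(\mathbf K',\mathbf r^{(4)})$, with a mass function $\mu'$ bounded by $2^{-\delta n/2}$. Let $\pi$ be the density of $\mathbf K'(\mathbf g\circ\mathbf s)+\mathbf r^{(4)}$ given $\mathbf K'$. Then*

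$$\mathbb E\|\pi-\pi(\cdot-\mathbf v)\|_{L^1(\mathbb R^J)}\to0,$$

*uniformly in $\mathbf g$, $\mu'$ and $|\mathbf v|\le n\Lambda$.*

*Proof.* Put $\varsigma^2=2+T^2|\mathbf g\circ(\mathbf s-\mathbf s')|^2$. Expanding the square and convolving Gaussian densities gives

$$\mathbb E\|\pi-\pi(\cdot-\mathbf v)\|_{L^2}^2=2\sum_{\mathbf s,\mathbf s'}\mu'(\mathbf s)\mu'(\mathbf s')\,\varphi_\varsigma(\mathbf 0)\big(1-e^{-|\mathbf v|^2/(2\varsigma^2)}\big).$$

Here $\varphi_\varsigma$ is the density of $\mathcal N(\mathbf 0,\varsigma^2\mathbf I_J)$, so $\varphi_\varsigma(\mathbf 0)\le\varsigma^{-J}$.

The diagonal terms sum to at most $2^{1-\delta n/2}$. Off the diagonal, $\varsigma\ge Tg_0=nP$, so those terms sum to at most $(Tg_0)^{-J}\Lambda^2/P^2$.

By Cauchy–Schwarz, the square of the expected $L^1$ norm over the cube $[-2nT,2nT]^J$ is at most

$$(4nT)^J2^{1-\delta n/2}+(4n/g_0)^J\Lambda^2/P^2\le o(1)+(4g_0/n)^J\to0.$$

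Averaged over $\mathbf K'$, each coordinate of $\mathbf K'(\mathbf g\circ\mathbf s)+\mathbf r^{(4)}$ has mean zero and variance at most $nT^2+1$. Also $|\mathbf v|\le nT$. By Chebyshev's inequality, both densities have expected mass $O(1/n)$ outside the cube. ∎

### D.4 Proof of part (b)

We apply three modifications to the ideal experiments for $\mathbf y$ and for $\mathbf y^I$. Each changes the acceptance probability of the test by $o(1)$. We then compare the two resulting experiments in total variation.

**Step 1: uniform residues.** Define an integer matrix $\mathbf N$ by $N_{li}=\lfloor n^2K_{li}g_i\rfloor$. Given $u$, the variable $n^2K_{li}g_i$ is Gaussian with standard deviation at least $n^3P$.

The periodisation of a density modulo $P$ differs pointwise from $1/P$ by at most the total variation of that density as a function. Here this is at most $(n^3P)^{-1}$. Each residue of $N_{li}$ modulo $P$ therefore has probability between $(1-n^{-3})/P$ and $(1+n^{-3})/P$.

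At a cost of $mn\cdot n^{-3}=o(1)$ in total variation, we may generate $\mathbf K$ as follows. Given $u$, independently for each $(l,i)$ and each $a\in\mathbb Z_P$, draw $K_{li}[a]$ from $\mathcal N(0,T^2)$ conditioned on $N_{li}\equiv a$. Then draw an independent uniform $\mathbf B\in\mathbb Z_P^{m\times n}$ and set $K_{li}=K_{li}[B_{li}]$.

Each table entry has density at most $2P$ times the Gaussian density. Hence all of them are at most $nT$ in absolute value with probability $1-o(1)$.

**Step 2: the LWE assumption.** Replace the uniform $\mathbf B$ by the matrix (6). To justify this, fix all other randomness: the solution, the $\xi_{il}$, the table, $\mathbf K'$, the noise and the coins of the test. This also fixes the circuit $\mathcal T_{\mathbf z}$.

Its input is then computed from $\mathbf B$ by a polynomial-size circuit. Each entry of $\mathbf H$ is either fixed or determined by one $B_{li}$, and can be looked up. The only part of the data that varies is

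$$y^{(3)}_l=\sum_iK_{li}[B_{li}]\,t_i+r^{(3)}_l,$$

which is a sum of stored numbers. There are polynomially many of these, and with probability $1-o(1)$ they are all at most $2^n$ in absolute value.

Store them with $n$ more binary digits than the test reads. Because $r_l^{(3)}$ has bounded density, the digits passed to the test are correct with probability $1-o(1)$, under either law of $\mathbf B$.

If the acceptance probability changed by a constant along a subsequence, then by averaging, some choice of the fixed randomness would distinguish the two laws of $\mathbf B$ with constant advantage. This contradicts Assumption 4.

**Step 3: discretising the third block.** Replace $\mathbf y^{(3)}$ by $\mathbf K\mathbf t^-+n^{-2}\mathbf N\mathbf s+\mathbf r^{(3)}$. By (7), its mean moves by at most $\sqrt m/n=o(1)$.

**The third block now reveals few bits.** With probability $1-o(1)$, the entries of $\mathbf E$ are at most $n$ in absolute value, and those of $\mathbf K$ are at most $nT$. As $\mathbf s'$ ranges over $\{0,1\}^n$, the residue

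$$\mathbf N\mathbf s'\equiv\mathbf X(\mathbf Y\mathbf s')+\mathbf E\mathbf s'\pmod P$$

then takes at most $P^\lambda(2n^2+1)^m$ values. Moreover, $|\mathbf N\mathbf s'|_\infty\le2n^4T=2n^{2\nu+6}P$, so each residue accounts for at most $(5n^{2\nu+6})^m$ integer vectors.

By (8), and since $P^\lambda=2^{o(n)}$, the number of values of $\mathbf N\mathbf s'$ is at most

$$P^\lambda n^{(2\nu+9)m}\le2^{\delta n/3}\tag{12}$$

for large $n$.

Let $\mathcal L$ be the second event of Lemma 2. The matrix $\mathbf K$ is generated from $\mathbf g$ and independent randomness, so the law of $\mathbf s$ given $(\Pi,\mathbf z,\mathbf K)$ is still $\mu$.

Split $\mathcal L$ into classes according to the value of $\mathbf N\mathbf s$. When (12) holds, the classes of $\mu$-mass below $2^{-\delta n/2}$ have total mass at most $2^{-\delta n/6}$. Consequently, with probability at least $1-\eta/2-o(1)$, the mass function of $\mathbf s$ given

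$$\mathcal D=(\Pi,\ \mathbf z,\ \mathbf K,\ \mathbf N\mathbf s,\ \mathbf 1_{\mathcal L})$$

is bounded by $2^{-\delta n/2}$.

**Comparing the two experiments.** By (7) and Step 3, given $\mathcal D$, blocks 1, 2, 3 and 5 are independent of $(\mathbf s,\mathbf K',\mathbf r^{(4)})$. They have the same conditional law in both experiments. The fourth block is

$$\mathbf K'\mathbf t^-+\mathbf K'(\mathbf g\circ\mathbf s)+\mathbf r^{(4)},$$

shifted by $\Lambda\mathbf z$ in one experiment and by $\Lambda\mathbf z^I$ in the other.

Since $|\mathbf z|\le n$ with probability $1-o(1)$, Lemma 4 applies conditionally with $\mathbf v=\Lambda(\mathbf z-\mathbf z^I)$. The two laws of $(\mathbf z,\mathbf K,\mathbf K',\mathbf y)$ are therefore within $\eta/2+o(1)$ in total variation, which proves (b). ∎

## Appendix E. Proof of Theorem 2

**Positivity of $\Delta_I$.** Let $v\ne0$ be smooth with compact support in $(0,1)\setminus\bar I$. Since $v\in\mathcal W$, there is a centred Gaussian linear functional $W_v$ of $w$ with $\operatorname{Cov}(W_v,w(x))=v(x)$. It is independent of $u|_I$.

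Let $\mathcal C_f$ be the covariance operator of $f$. For $g\in L^2$,

$$\operatorname{Cov}(W_v,\langle\bar f-\bar f_I,g\rangle)=\operatorname{Cov}(W_v,\langle f,g\rangle)=\langle-v'',\mathcal C_fg\rangle_{k+k_f}.$$

The last identity is the reproducing property for functionals of the form $\langle f+\epsilon,g'\rangle$, and it extends to $W_v$ by continuity.

By Assumption 3, the functions $\mathcal C_fg$ are dense in $\mathcal H_{k+k_f}$, so the covariance is non-zero for some $g$. Then $\langle\bar f-\bar f_I,g\rangle$ is a non-degenerate Gaussian, and $\Delta_I>0$ almost surely.

**Reduction to finitely many nodal values.** Let $f_h=\mathbb E[f\mid\mathbf u]$. Gaussian conditioning on $\mathbf b+\mathbf e$ and (4) give

$$\mathbb E\|f_h\|_{k_f}^2=\operatorname{tr}\big(\boldsymbol\Sigma(\boldsymbol\Sigma+\mathbf G)^{-1}\big)\le\vartheta.$$

The meshes are nested, so by (5) the $f_h$ form an $L^2$-bounded martingale in $\mathcal H_{k_f}$. Since $u$ is continuous, this martingale converges to $\bar f$ in mean square.

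Fix $\zeta\in(0,\frac14]$. Choose $h_0$ such that

$$(1+\vartheta)\,\mathbb E\|f_h-f_{h_0}\|_{k_f}^2\le\zeta^5/16\qquad\text{for all }h\le h_0.\tag{13}$$

Use the design of Theorem 1 with tolerance $\zeta^3/2$, taking for $\mathcal X_0$ the interior nodes of the mesh $h_0$. Then $f_{h_0}=\Gamma(\mathbf z)$ for a fixed continuous map $\Gamma:\mathbb R^J\to\mathcal H_{k_f}$.

**Proof of part (a).** Write $|\mathbf b|_*^2=\mathbf b^\top(\mathbf G^{-1}+\boldsymbol\Sigma^{-1})\mathbf b$. By (4), $\mathbf G^{-1}\preceq\vartheta\boldsymbol\Sigma^{-1}$. Hence the load vector of any $v\in\mathcal H_{k_f}$ has squared $*$-norm at most $(1+\vartheta)\|v\|_{k_f}^2$.

Let $\hat{\mathbf b}$ be the load vector of $f_h$. Given $\mathbf u$, the law of $\mathbf b$ is Gaussian with mean $\hat{\mathbf b}$ and precision $\mathbf G^{-1}+\boldsymbol\Sigma^{-1}$. The objective in (3) is therefore proportional to

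$$\Xi(\mathbf b)=\mathbb E\big[e^{-|\mathbf b-\hat{\mathbf b}|_*^2/2}\ \big|\ \mathbf H,\mathbf y\big].$$

This function is continuous and vanishes at infinity, so it has a maximiser.

Let $\mathbf b'$ be the load vector of $\Gamma(\mathbf z')$, where $\mathbf z'$ is a posterior draw. By (13), Markov's inequality and Theorem 1(a),

$$\Pr(|\hat{\mathbf b}-\mathbf b'|_*>\zeta)\le\zeta^3/4+\zeta^3/2+o(1)\le\zeta^3$$

for small $h$. With probability at least $1-\zeta$, the conditional probability of this event given $(\mathbf H,\mathbf y,\mathbf z')$ is thus at most $\zeta^2$.

Conditioning also on $\mathbf z'$ does not change $\Xi$. In that case, for every $\mathbf b$ with $|\mathbf b-\mathbf b'|_*\ge5\zeta$,

$$\Xi(\mathbf b)\le\zeta^2+e^{-8\zeta^2}\le1-3\zeta^2<(1-\zeta^2)e^{-\zeta^2/2}\le\Xi(\mathbf b').$$

So with probability at least $1-2\zeta$, every maximiser satisfies $|\mathbf b^\star-\hat{\mathbf b}|_*\le6\zeta$.

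Because $\mathcal H_k$ embeds in $L^2$, the matrix $\mathbf G$ is bounded above by a constant times the mass matrix. It follows that $\|f^\star-\mathcal P_hf_h\|\le C\zeta$ on this event, where $\mathcal P_h$ is the $L^2$ projection onto the span of the $\phi_i$. The constant $C$ is independent of $h$ and $\zeta$. Also, $\mathcal P_hf_h\to\bar f$ in probability.

Now take $\zeta\le\eta/8$ sufficiently small. Using (13) once more, we obtain

$$\limsup_{h\to0}\Pr(\|f^\star-\bar f\|>\eta/8)\le\eta/8,\qquad\Pr(\|\Gamma(\mathbf z)-\bar f\|>\eta/8)\le\eta/8.\tag{14}$$

The first inequality proves (a).

**Proof of part (b).** Given an efficient $\tilde f$, let $\mathcal T_{\mathbf z}$ run it and approximate $\|\tilde f-\Gamma(\mathbf z)\|$. The test accepts whenever this distance is at most $\varepsilon+\eta/4$, and rejects whenever it exceeds $\varepsilon+\eta/2$.

It needs only stored approximations of the norm and the load vector of $\Gamma(\mathbf z)$. It therefore has polynomial size if we let it reject when $\|\Gamma(\mathbf z)\|>n$, an event of probability $o(1)$. By (14) and Theorem 1(b),

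$$\begin{aligned}
\Pr(\|\tilde f(\mathbf H,\mathbf y)-f^\star\|\le\varepsilon)&\le\Pr(\mathcal T_{\mathbf z}(\mathbf H,\mathbf y)=1)+\eta/4+o(1)\\
&\le\Pr(\mathcal T_{\mathbf z}(\mathbf H,\mathbf y^I)=1)+\eta/2+o(1)\\
&\le\Pr(\|\tilde f(\mathbf H,\mathbf y^I)-\bar f\|\le\varepsilon+\eta)+\eta+o(1).
\end{aligned}$$

The variable $\tilde f(\mathbf H,\mathbf y^I)-\bar f_I$ is a function of $u|_I$ and of randomness independent of $u$. The centred Gaussian element $\bar f-\bar f_I$ is independent of it.

Anderson's inequality [21] states that a centred Gaussian measure gives a translate of a closed symmetric convex set no more mass than the set itself. The last probability is therefore at most $\Pr(\Delta_I\le\varepsilon+\eta)$, which proves (10). ∎
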